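\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}

\title{A Sharp Rate-Variance Law for Merging\\ Deterministic Policy Gradient Estimations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic policy can be trained by merging a noisy \emph{conventional} gradient with a biased but less noisy \emph{elite} gradient. Chen (2019) computed the limiting bias and variance of three learning rules of this kind on a noisy quadratic model. On the same model we study all linear merging rules, with arbitrary memory and time-varying coefficients. Let the curvature $a$ range over $[m,L]$, let $\kappa=L/m$, and let $\sigma^2$ be the variance of the precision-weighted mean of the two noise sources. We show that a convergence rate $e^{-r}$ per iteration and a limiting variance $\sigma^2B(a)$ at each curvature $a$ can be attained together precisely when
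\[
\frac{r}{4\pi}\int_m^L\frac{da}{\sqrt{ma}\,B(a)}+\frac{r\sqrt\kappa}{2\nu}\le1,
\]
up to an error that vanishes when $r$ and the contribution of each curvature scale to the integral are small. Here $B$ is any log-Lipschitz profile, $\nu=1$ if both gradients are evaluated at the same point, and $\nu=2$ if they may be evaluated in two steps. The condition is necessary whatever bias is tolerated, and it is attained with zero limiting bias. At equal rate, the new rules have smaller variance than all three of Chen's rules at every curvature.
\end{abstract}

\section{Introduction}

Actor-critic algorithms such as TD3 \cite{fujimoto} train a policy along an estimated \emph{deterministic policy gradient} (DPG). Chen \cite{chen} proposed to use two estimates at once. The conventional DPG is computed from the whole replay buffer. The elite DPG is computed from the best trajectories, and has less noise but more bias. \emph{Interpolation merging} averages the two. \emph{Two-step merging} first moves along the conventional DPG and then evaluates the elite DPG at the new point.

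The result behind the bias-variance tradeoff of that paper is its Proposition~2. On a noisy quadratic model it gives the limiting mean and variance of the parameters under conventional training and under both merging methods. These formulas compare three rules with each other. They do not say how well a merging rule can do, or how this depends on the required speed of learning.

We address two questions: (Q1) which combinations of rate, bias and variance can merging attain when the curvature is unknown; and (Q2) how much is gained by evaluating the two gradients in two steps. Our answer to Q1 is the inequality in the abstract, stated precisely in Proposition~\ref{po-main}. The variances at different curvatures draw on one common resource, and the constant $4\pi$ that measures it is sharp. Limiting bias buys nothing at leading order. For example, the least $M$ for which the variance can be held below $Mr\sigma^2\sqrt{a/m}$ at all curvatures is
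\[
M=(1+o(1))\,\frac{\log\kappa}{4\pi\,\bigl(1-r\sqrt\kappa/(2\nu)\bigr)} ,
\]
whereas the variance of the rules in \cite{chen} grows linearly in $a/m$. The answer to Q2 is the change from $\nu=1$ to $\nu=2$. It is negligible at the rates reached in \cite{chen}, and it matters at accelerated rates.

\section{Related Work}

Interpolating between policy gradient estimates was studied by Gu et al.\ \cite{gu}. The noisy quadratic model was used in \cite{schaul,zhang} before \cite{chen}. Chayti et al.\ \cite{chayti1} analyze weighted averages of a target gradient and biased auxiliary gradients, and cancel the bias with a moving average of past differences; see also \cite{chayti2}. Our bias correction is theirs, with a running mean, and we extend it to gradients evaluated at different points.

The closest results on rate versus variance concern a single unbiased gradient. Aybat et al.\ \cite{aybat} and Gitman et al.\ \cite{gitman} compute the stationary error of momentum methods. Van Scoy and Lessard \cite{vanscoy} design methods in a three-parameter family and support their near-optimality numerically. Like them, we measure variance where gradients are evaluated. Mohammadi et al.\ \cite{mohammadi} prove order-tight lower bounds for two-step momentum with constant parameters. The tradeoffs in these works reduce the variance to one number. We describe the attainable variance as a function of curvature, for all time-varying linear rules and with a sharp constant. To our knowledge this is new even for a single gradient.

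Several tools are borrowed. Wu et al.\ \cite{wu} treat the noiseless rate as a gain-margin problem, following Tannenbaum, and our filters use that kind of conformal parametrization. Yarotsky \cite{yarotsky} designs infinite-memory methods through analytic maps with a prescribed corner angle. We prescribe an angle that varies with frequency, using Bode's gain-phase relation \cite{bode}. The term $r\sqrt\kappa/(2\nu)$ alone is the classical Chebyshev bound \cite{nemirovsky}. Our lower bound combines a Phragm\'en--Lindel\"of argument with Carleman's resolvent inequality \cite{carleman}. That inequality loses a factor of two here, so we prove a refinement for real matrices.

\section{Preliminaries}

\subsection{Noisy Quadratic Model and Merging Methods}
\label{sub-model}

The curvature and covariance matrices in \cite{chen} are diagonal, so it is enough to study one coordinate. Its curvature $a$ is only known to lie in $[m,L]$, with $m>0$ and $\kappa=L/m\ge5$. In iteration $i\ge0$ the learner evaluates the conventional DPG at $\theta_i$ and then the elite DPG at $\theta_i'$:
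\begin{equation}
g^c_i=-a(\theta_i-c_{1,i}),\qquad g^e_i=-a(\theta'_i-c_{2,i}).
\end{equation}
The variables $c_{1,i}\sim\mathcal N(\theta^*,\sigma_1^2)$ and $c_{2,i}\sim\mathcal N(\theta^*+\epsilon,\sigma_2^2)$ are all independent, and $\sigma_1,\sigma_2>0$. Put $\sigma^2=(\sigma_1^{-2}+\sigma_2^{-2})^{-1}$.

The rules of \cite{chen} are $\theta_{i+1}=\theta_i+\alpha((1-\upsilon)g_i^c+\upsilon g_i^e)$, with $\alpha L<1$ and $0\le\upsilon<1$. Interpolation uses $\theta_i'=\theta_i$, two-step merging uses $\theta_i'=\theta_i+\alpha(1-\upsilon)g_i^c$, and conventional training is $\upsilon=0$. Proposition~2 of \cite{chen} can be written as
\begin{equation}
\label{eq-chen}
\E[\theta_i]\to\theta^*+w\epsilon,\qquad
\V[\theta_i]\to\frac{1-\rho_a}{1+\rho_a}\bigl((1-w)^2\sigma_1^2+w^2\sigma_2^2\bigr).
\end{equation}
For interpolation, $\rho_a=1-\alpha a$ and $w=\upsilon$. For two-step merging, $\rho_a=(1-\alpha\upsilon a)(1-\alpha(1-\upsilon)a)$ and $w=\alpha\upsilon a/(1-\rho_a)$.

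\subsection{Linear Merging Rules and Variance Budgets}

In a \emph{linear rule}, each of $\theta_0',\theta_1,\theta_1',\dots$ equals $\theta_0$ plus a linear combination of the gradients observed before it. The coefficients are deterministic real numbers. They may depend on time and on $m,L,\sigma_1,\sigma_2$, but not on $a,\theta^*,\epsilon$. Every linear rule has \emph{type} $\nu=2$. It also has type $\nu=1$ if $\theta'_i=\theta_i$ for all $i$. Momentum, mini-batching and step size schedules are all covered. For a linear rule there are polynomials $f_i,w_i$ with
\[
\E[\theta_i]=\theta^*+f_i(a)(\theta_0-\theta^*)+w_i(a)\epsilon .
\]
The rule has \emph{rate} $r>0$ if $\sup_{a\in[m,L]}|f_i(a)|\le e^{-ri+o(i)}$. It is \emph{unbiased} if the same bound also holds for $w_i$.

A \emph{budget} is a continuous function $B:[m,L]\to(0,\infty)$. A rule \emph{meets} $B$ if
\[
\limsup_{i\to\infty}\ \sup_{a\in[m,L]}\frac{\max\{\V[\theta_i],\V[\theta_i']\}}{\sigma^2B(a)}\le1 .
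\]
For $H\ge1$, the budget is \emph{$H$-regular} if $|\log B(a)-\log B(a')|\le H|\log a-\log a'|$ for all $a,a'$. Its \emph{cost density} and \emph{cost} at rate $r$ are
\begin{equation}
\varphi(a)=\frac{r\sqrt{a/m}}{4\pi B(a)},\qquad \Phi=\int_m^L\varphi(a)\,\frac{da}{a}.
\end{equation}

\section{Merge Deterministic Policy Gradient with Optimal Rate-Variance Tradeoff}

We first turn the two gradients into one stream of bias-corrected inputs. We then choose a filter for this stream, and finally state the results. In the construction and in all proofs we divide the gradients by $m$, so that $m=1$ and $L=\kappa$.

\subsection{Remove the Bias of the Elite Gradient}
\label{sub-stream}

Given real coefficients $k_1,k_2,\dots$, define \emph{stream points} $y_j$ from \emph{inputs} $\tilde g_j$ by
\begin{equation}
\label{eq-stream}
y_j=\theta_0+\sum_{l=1}^{j}k_l\,\tilde g_{j-l},\qquad j\ge0 .
\end{equation}
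Group the iterations into blocks of length $b$. The first $2b-1$ evaluation points of a block are the next $2b-1$ stream points. The last one is an elite evaluation point, chosen so that $\sum\theta_i'=\sum\theta_i$ over the block. The block sum
\[
D=\sum(g_i^e-g_i^c)=a\sum(c_{2,i}-c_{1,i})
\]
then does not depend on the parameters. Let $\bar d$ be the mean of $D/b$ over earlier blocks, with $\bar d=0$ in the first block. It estimates $a\epsilon$. Put
\[
\nu_b=2-\frac1b,\qquad \upsilon_*=\frac{\sigma_1^2}{\sigma_1^2+\sigma_2^2},\qquad \lambda=1-\nu_b(1-\upsilon_*).
\]
The input belonging to a stream point is $g^c_i$ if the point is $\theta_i$, and $g_i^e-\bar d$ if it is $\theta_i'$. To the last input of each block we add $\lambda(D-b\bar d)$.

This is a linear rule that makes $\nu_b$ stream steps per iteration; Appendix~A lists its steps. For $b=1$ it has type~1, and its input is $(1-\upsilon_*)g^c_i+\upsilon_*(g_i^e-\bar d)$.

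\subsection{Shape the Variance across Curvatures}
\label{sub-filter}

For a bounded function $\psi\ge0$ on $\mathbb R$ that is integrable near $-\infty$, define
\begin{equation}
\label{eq-h}
h(p)=\frac2\pi\int_{\mathbb R}\frac{p^2}{p^2+e^{2s}}\,\psi(s)\,ds\quad(\re p>0),\qquad
G(s)=\frac2\pi\int_{-\infty}^s\psi .
\end{equation}
The filter is built from a smooth positive function $F$ with $2\int_{\mathbb R}F<1$. Appendix~C takes $F(x)$ to be a majorant of $\varphi(e^{2x})$ with nearly the same integral. Define $\Lambda$ and $\psi$ by
\begin{equation}
\label{eq-psi}
\Lambda(x)=\Bigl(1-2\int_{-\infty}^xF\Bigr)^{-1},\qquad
\psi\bigl(x+\log\Lambda(x)\bigr)=\frac{\pi\Lambda(x)F(x)}{1+2\Lambda(x)F(x)} .
\end{equation}
With $r_b=r/\nu_b$ and $\rho=e^{-r_b}$, set
\begin{equation}
\label{eq-filter}
u(z)=\frac{1+\rho}{1-\rho}\cdot\frac{z-\rho}{z+\rho},\qquad
p(z)=u(z)\,e^{h(1)-h(u(z))},\qquad
\sum_{l\ge1}k_lz^{-l}=\frac{1-p(z)^2/p_\infty^2}{p(z)^2-1},
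\end{equation}
where $p_\infty=p(\infty)$ and the last expression is expanded at $z=\infty$. Informally, each curvature makes the recursion resonate at its own frequency, and $\psi$ sets the damping at that frequency.

\subsection{Theoretical Analysis}

Our main result shows that these rules are asymptotically optimal among all linear rules of their type. Part (a) is proved in Appendix~B and part (b) in Appendix~C.

\begin{proposition}
\label{po-main}
For every $H\ge1$, $\delta\in(0,1)$ and ratio $\sigma_1/\sigma_2$ there is an $\eta>0$ with the following properties. Let $\nu\in\{1,2\}$, $\kappa\ge5$ and $0<r\le\eta$, and let $B$ be $H$-regular.
\begin{enumerate}
\item[(a)] If a rule of type $\nu$ has rate $r$ and meets $B$, then, whatever its bias,
\[
\int_m^L\min\{\varphi(a),\eta\}\,\frac{da}a+\frac{r\sqrt\kappa}{2\nu}\le1+\delta .
\]
\item[(b)] If $\varphi\le\eta$ and
\[
\int_m^L\varphi(a)\,\frac{da}a+\frac{r\sqrt\kappa}{2\nu}\le1-\delta,
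\]
then some unbiased rule of type $\nu$ has rate $r$ and meets the budget $\min\{B(a),(1+\delta)ra/(4m)\}$.
\end{enumerate}
The dependence of $\eta$ on $\sigma_1/\sigma_2$ is needed only in (b) with $\nu=2$.
\end{proposition}

Two consequences are proved in Appendix~D. The first is the sharp constant quoted in the introduction.

\begin{proposition}
\label{po-const}
Let $M_\nu$ be the infimum of the $M$ for which a rule of type $\nu$ has rate $r$ and meets $Mr\sqrt{a/m}$. Fix $\sigma_1,\sigma_2$ and let $\kappa\to\infty$ with $\limsup r\sqrt\kappa<2\nu$. Then
\[
M_\nu=(1+o(1))\frac{\log\kappa}{4\pi\,\bigl(1-r\sqrt\kappa/(2\nu)\bigr)} .
\]
The same formula holds if only unbiased rules are allowed.
\end{proposition}

The second removes the restriction on the size of $\varphi$, at the price of constant factors.

\begin{proposition}
\label{po-all}
For every $H\ge1$ there are $c,C>0$ such that the following holds whenever $\kappa\ge5$, $r\sqrt\kappa\le c$ and $B$ is $H$-regular. If $\Phi\le c$, some unbiased rule of type~1 has rate $r$ and meets $B$. If $\Phi>C$, no linear rule has rate $r$ and meets $B$.
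\end{proposition}

\section{Comparison of Merging Methods}

Consider a rule of Subsection~\ref{sub-model} with rate $r$. Then $\alpha m\ge1-\rho_m\ge1-e^{-r}$. We also have $1-\rho_a\ge\frac34\alpha a$ and $(1-w)^2\sigma_1^2+w^2\sigma_2^2\ge\sigma^2$. By (\ref{eq-chen}), its limiting variance is at least
\[
\tfrac38\,(1-e^{-r})\,\sigma^2\,a/m .
\]
For small $\delta$ and $r$, the rule of Proposition~\ref{po-main}(b) is strictly below this at every curvature, and it has no limiting bias. With the budget of Proposition~\ref{po-const}, the gain at $a=L$ is at least of order $\sqrt\kappa/\log\kappa$.

Proposition~\ref{po-const} also answers Q2. If $r\sqrt\kappa\to s\in[0,2)$, then
\[
\frac{M_1}{M_2}\to\frac{1-s/4}{1-s/2}.
\]
The rules of \cite{chen} have $r=O(1/\kappa)$, which gives $s=0$. At such rates the best two-step rule and the best interpolation rule agree at leading order. The advantage of two steps grows without bound as $s\uparrow2$.

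Finally, the truncation at $\eta$ in Proposition~\ref{po-main}(a) cannot be dropped. The smaller budget met in part (b) has cost density at least $\sqrt{m/a}/((1+\delta)\pi)$. For small $\delta$ and $\eta$ and large $\kappa$, this adds nearly $2/\pi$ to the cost, all of it from curvatures near $m$.

\section{Conclusion}

We replaced the three bias and variance formulas of \cite{chen} by a description of what all linear merging rules can attain on the same model. It has a sharp constant when the cost density is small, and it holds up to constants for all regular budgets when $r\sqrt\kappa$ is small. The sharp frontier for a cost concentrated on a few curvature scales remains open.

The results have the following limits. The threshold $\eta$ is not computed, the optimal rules have unbounded memory, and we ran no experiments. The bias correction uses the assumptions of \cite{chen} that both gradients share one curvature and that $\epsilon$ is constant. The lower bound does not cover nonlinear rules that estimate the curvature, or averaged outputs at which no gradient is evaluated.

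\section*{Appendix A}

This appendix lists the steps of the new rule. Compute $k_l$ from (\ref{eq-filter}), set $\bar d=0$, and repeat the following for each block of $b$ iterations.
\begin{enumerate}
\item In each of the first $b-1$ iterations, take $\theta_i$ from (\ref{eq-stream}) and append the input $g^c_i$. Then take $\theta_i'$ from (\ref{eq-stream}) and append the input $g^e_i-\bar d$.
\item In the last iteration, take $\theta_i$ from (\ref{eq-stream}) and observe $g_i^c$. Choose $\theta_i'$ so that the block sums of $\theta$ and $\theta'$ agree, and observe $g^e_i$.
\item Compute $D$, append the input $g_i^c+\lambda(D-b\bar d)$, and update $\bar d$.
\end{enumerate}

\section*{Appendix B}

This appendix proves Proposition~\ref{po-main}(a), starting with two lemmas. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The first inequality below is Carleman's, and the second is the refinement.

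\begin{lemma}
\label{le-res}
Let $T$ be a real, strictly lower triangular $N\times N$ matrix. For $\zeta\in\mathbb C$ and $\tau\in\mathbb R$,
\[
\log\|(I+\zeta T)^{-1}\|\le\tfrac12+\tfrac12|\zeta|^2\|T\|_F^2,\qquad
\log\|(I+\ii\tau T)^{-1}\|\le1+\tfrac14\tau^2\|T\|_F^2 .
\]
\end{lemma}

\noindent{\bf Proof}: The singular values $s_1\ge\dots\ge s_N$ of $I+\zeta T$ have product $1$, and $\sum s_k^2=N+|\zeta|^2\|T\|_F^2$. Hence $-\log s_N^2\le\sum_{k<N}(s_k^2-1)\le1+|\zeta|^2\|T\|_F^2$, which is the first inequality.

For the second, let $P=I+\ii\tau T$, and let $w$ be a unit row vector with $\|wP^{-1}\|=\|P^{-1}\|$. Cholesky factorization in reverse order gives $P^*P+w^*w=R^*R$, with $R$ lower triangular and with positive diagonal entries $e^{v_t}$. Put $v=\sum v_t$. Taking determinants gives $e^{2v}=1+\|wP^{-1}\|^2$, so it suffices to bound $v$.

Let $Q=PR^{-1}$ and $q=wR^{-1}$, so that $Q^*Q+q^*q=I$. Then $\|q\|\le1$, and $Q$ is a lower triangular contraction with diagonal entries $e^{-v_t}$. In particular $v_t\ge0$. Let $Y$ be the entrywise imaginary part of $Q$. Since $Q^*P=R-q^*w$,
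\begin{equation}
\label{eq-pair}
\tau\sum_{t,s}Y_{ts}T_{ts}=\re\tr\bigl(Q^*(P-I)\bigr)\ge\sum_t(e^{v_t}-e^{-v_t})-1\ge2v-1 .
\end{equation}
Let $W=I-Q$. The matrix $W+W^*$ and its complex conjugate are positive semidefinite, and $W$ is triangular with real diagonal. Therefore
\[
0\le\tfrac12\tr\bigl((W+W^*)(\overline W+W^{\top})\bigr)=\sum_tW_{tt}^2+\|W\|_F^2-2\|Y\|_F^2 .
\]
From $\|Q\|_F^2\le N$ we get $\|W\|_F^2\le2\sum W_{tt}$. Thus
\[
\|Y\|_F^2\le\sum_t\bigl(W_{tt}+\tfrac12W_{tt}^2\bigr)\le-\sum_t\log(1-W_{tt})=v .
\]
Now (\ref{eq-pair}) gives $2v-1\le|\tau|\,\|T\|_F\sqrt v\le v+\frac14\tau^2\|T\|_F^2$. \QEDB

\begin{lemma}
\label{le-h}
In (\ref{eq-h}), let $\psi$ be $C^2$ with $\psi,|\psi'|,|\psi''|\le\gamma$. Then $h$ is analytic, $h(\bar p)=\overline{h(p)}$ and $ph'(p)=O(\gamma)$. It extends continuously to $\{\re p\ge0\}\setminus\{0\}$. At $p=e^{s+\ii(\pi/2-t)}$ with $0\le t\le\pi/2$,
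\[
\re h(p)=G(s)+O(\gamma),\qquad \im h(p)=\psi(s)+O(\gamma t).
\]
All implied constants are absolute.
\end{lemma}

\noindent{\bf Proof}: Analyticity and symmetry follow from (\ref{eq-h}). For $p=e^{s+\ii\vartheta}$ with $|\vartheta|<\pi/2$,
\[
ph'(p)=\frac1\pi\int_{\mathbb R}\frac{\psi(s+\tau)}{\cosh^2(\tau-\ii\vartheta)}\,d\tau .
\]
The kernel $\cosh^{-2}(\tau-\ii\vartheta)$ has integral $2$, first moment $2\ii\vartheta$, and modulus at most $\sinh^{-2}\tau$. Inserting $\psi(s+\tau)=\psi(s)+\tau\psi'(s)+O(\gamma\tau^2)$ gives $ph'(p)=O(\gamma)$. So $h$ is $O(\gamma)$-Lipschitz in $\log p$ and extends to the boundary.

Next, $h(e^s)=G(s)+O(\gamma)$, because $1/(1+e^{2\tau})$ differs from the indicator of $\tau<0$ by an integrable function. Finally,
\[
\im h(e^{s+\ii\vartheta})=\frac1\pi\int_{\mathbb R}\frac{\sin2\vartheta}{\cosh2\tau+\cos2\vartheta}\,\psi(s+\tau)\,d\tau .
\]
For $\vartheta>0$ this kernel, including the factor $1/\pi$, is positive with mass $2\vartheta/\pi$. It concentrates at $\tau=0$ as $\vartheta\uparrow\pi/2$. Hence $\im h(\ii e^s)=\psi(s)$, and both estimates follow from the Lipschitz bound. \QEDB

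\medskip
\noindent{\bf Proof of Proposition~\ref{po-main}(a)}:

\emph{Step 1: variance controls $f_n$ at complex curvatures.} Stack the $N=2n+1$ points $\theta_0,\theta_0',\dots,\theta_n$ in a vector $y$ and their gradients in a vector $g$. Then $y=\theta_0\mathbf 1+Kg$, with $K$ real and strictly lower triangular. Put $S_a=(I+aK)^{-1}$ and $T_a=I-S_a$. If $c$ stacks the corresponding $c_{1,i}$ and $c_{2,i}$, then
\[
y-\theta^*\mathbf 1=(\theta_0-\theta^*)S_a\mathbf 1+T_a(c-\theta^*\mathbf 1).
\]
So $f_n(\zeta)$ is the last entry of $S_\zeta\mathbf 1$, and $f_n(0)=1$. The degree of $f_n$ is at most $\nu n$, because one iteration raises the degree by at most $\nu$.

Let $E$ be the diagonal matrix of standard deviations of $c$, and let $\tilde T_a=E^{-1}T_aE$. Since the rule meets $B$, uniformly in $a$ as $n\to\infty$,
\[
\|\tilde T_a\|_F^2=\sum_t\frac{\V[y_t]}{E_{tt}^2}\le(1+o(1))\,n\,\sigma^2(\sigma_1^{-2}+\sigma_2^{-2})B(a)=(1+o(1))\,nB(a).
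\]
The identity $I+\zeta K=(I+aK)(I+(\zeta/a-1)T_a)$ gives
\[
|f_n(\zeta)|\le\sqrt N\,\|E\|\,\|E^{-1}\|\,(1+\|\tilde T_a\|_F)\,\bigl\|(I+(\zeta/a-1)\tilde T_a)^{-1}\bigr\| .
\]
All factors but the last are $e^{o(n)}$. Fix $\gamma>0$, write $\zeta=1-p^2$, and define the subharmonic function
\[
U(p)=1-\gamma+\frac{1}{rn}\log|f_n(\zeta)| .
\]
It satisfies $U(1)=1-\gamma$ and $U(\bar p)=U(p)$. By the rate assumption and Lemma~\ref{le-res}, we can fix $n$ so large that, for all $|\zeta|\le2\kappa$ and $a\in[1,\kappa]$,
\begin{align}
U(p)&\le0&&\text{if }\zeta\in[1,\kappa],\label{eq-u0}\\
U(p)&\le1+\frac{|\zeta/a-1|^2\sqrt a}{8\pi\varphi(a)},\label{eq-u1}\\
U(p)&\le1+\frac{\tau^2\sqrt a}{16\pi\varphi(a)}&&\text{if }\zeta=a(1+\ii\tau),\ \tau\in\mathbb R.\label{eq-u2}
\end{align}

\emph{Step 2: two bounds on half-discs.} Let $1\le a\le\kappa/5$, and consider the right half-disc of radius $2\sqrt a$. On it $|\zeta/a-1|\le5$, so $U\le1+\sqrt a/\varphi(a)$ by (\ref{eq-u1}). On its diameter $U\le0$ by (\ref{eq-u0}). The harmonic measure of its arc at $p$ is $\frac2\pi\arctan\bigl(4\sqrt a\re p/(4a-|p|^2)\bigr)$. Hence
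\begin{equation}
\label{eq-arc1}
U(p)\le\frac{8}{3\pi}\Bigl(1+\frac1{\varphi(a)}\Bigr)\re p\qquad(|p|\le\sqrt a,\ \re p\ge0).
\end{equation}

The Bernstein--Walsh lemma \cite[Theorem 5.5.7]{ransford} says that a polynomial $f$ of degree at most $d$ satisfies $|f(\zeta)|\le e^{d\,\mathcal G(\zeta)}\max_{[1,\kappa]}|f|$. Here $\mathcal G$ is the Green function of the complement of $[1,\kappa]$ with pole at infinity, so $\mathcal G(1-p^2)=2\re\operatorname{arcsinh}(p/\sqrt{\kappa-1})$ for $\re p>0$. Put $\mu=r\sqrt\kappa/(2\nu)$. For small $\gamma$ and $\kappa\ge1/\gamma$, this and (\ref{eq-u0}) give
\begin{equation}
\label{eq-arc2}
U(p)\le(1+O(\gamma))\,\mu^{-1}\re p\qquad(|p|\le\gamma\sqrt\kappa,\ \re p\ge0).
\end{equation}

\emph{Step 3: a barrier.} Replace $B$ by $\max\{B(a),r\sqrt a/(4\pi\eta)\}$, which is $H$-regular and still met. We may thus assume $\varphi\le\eta\le1$. It suffices to show $\Phi+\mu\le1+6\delta$ for $\delta\le1/10$. Implied constants may now depend on $H$ and $\delta$. We choose $\gamma$ small in terms of $H$ and $\delta$, and then $\eta$ small in terms of $H$, $\delta$ and $\gamma$.

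Put $X=\frac12\log\kappa$ and $F_0(x)=\varphi(e^{2x})$, so that $\Phi=2\int_0^XF_0$. Let $x_1=\log(1/\gamma)$ and $x_2=X-x_1$. If $x_2<x_1+2$, then $\Phi+\mu\le2\eta X+\eta e^X\le1$ for small $\eta$. So assume $x_2\ge x_1+2$.

The function $\log F_0$ is $(2H+1)$-Lipschitz. Extending it by constants and mollifying, we obtain a smooth $F$ with
\[
e^{-4\delta}F_0\le F\le e^{-2\delta}F_0,\qquad(\log F)',\ (\log F)''=O(1).
\]
Let $\chi:\mathbb R\to[0,1]$ be smooth, zero outside $(x_1,x_2)$ and one on $[x_1+1,x_2-1]$, with $\chi',\chi''=O(1)$. In this appendix, define $\Lambda$ and $\psi$ by the differential equation
\begin{equation}
\label{eq-ode}
\Lambda(x_1)=1,\qquad(\log\Lambda)'=\frac2\pi\psi,\qquad\psi=\frac{\pi\chi\Lambda F}{1+\Lambda F/\gamma}.
\end{equation}
Since $0\le\psi\le\pi\gamma$, the solution exists on all of $\mathbb R$. The function $\psi$ is $\pi\gamma\chi$ times the logistic function of $\log(\Lambda F/\gamma)$. Differentiating twice gives $\psi',\psi''=O(\gamma)$.

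Take $h$ from (\ref{eq-h}), so that $e^G=\Lambda$, and let $\Psi(p)=\re(pe^{h(p)})$. This function is harmonic in $\re p>0$ and tends to $0$ at $0$. By Lemma~\ref{le-h},
\begin{equation}
\label{eq-bar}
\Psi(e^{x+\ii(\pi/2-t)})=(1+O(\gamma))\,\Lambda(x)e^x\sin\bigl(t-\psi(x)+O(\gamma t)\bigr).
\end{equation}
Define the barrier
\[
Z(p)=e^{-\delta}\Psi(p)+2\re\frac{p}{p+e^{x_1}} .
\]
Its last term is nonnegative, and it is at least $1$ when $|p|\ge e^{x_1}$. Moreover,
\begin{equation}
\label{eq-gap}
Z(1)=e^{-\delta}+O(\gamma)<U(1).
\end{equation}

We claim that $U\le Z$ on the two curves $p=e^{x\pm\ii(\pi/2-2\psi(x))}$, $x\le x_2$. Where $\psi(x)=0$ we have $\Psi=0$, and (\ref{eq-u0}) applies. Where $\psi(x)>0$ we have $x>x_1$, and
\[
\zeta=1+e^{2x\mp4\ii\psi}=a(1+\ii\tau),\qquad a=(1+O(\gamma))e^{2x}\in[1,\kappa],\qquad|\tau|\le\tan4\psi .
\]
Using (\ref{eq-u2}), regularity, and $\psi\le\pi e^{-2\delta}\Lambda F_0$, we get
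\[
U(p)\le1+(1+O(\gamma))\frac{e^x\psi^2}{\pi F_0}\le1+(1+O(\gamma))\,e^{-2\delta}\Lambda e^x\psi .
\]
By (\ref{eq-bar}) with $t=2\psi$, we have $Z(p)\ge1+(1-O(\gamma))e^{-\delta}\Lambda e^x\psi$. The claim follows for small $\gamma$.

\emph{Step 4: the maximum principle.} Let $x_*\in[x_1,x_2]$, and consider the arc of $|p|=e^{x_*}$ between the two curves. The inequality $U\le Z$ cannot hold on all of this arc. Otherwise it would hold on the boundary of a bounded domain containing $1$, contradicting (\ref{eq-gap}).

On the arc $t\ge2\psi(x_*)$, so (\ref{eq-bar}) gives $Z\ge e^{-\delta}(\frac12-O(\gamma))\Lambda(x_*)\re p$. By (\ref{eq-arc1}), $U\le2\re p/F(x_*)$ there. It follows that
\[
\Lambda F\le5\quad\text{on }[x_1,x_2].
\]
At $x_*=x_2$ we have $\psi(x_2)=0$, so $Z\ge e^{-\delta}(1-O(\gamma))\Lambda(x_2)\re p$ on the arc. Comparing with (\ref{eq-arc2}) gives
\[
1/\Lambda(x_2)\ge e^{-2\delta}\mu .
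\]

By (\ref{eq-ode}), $2\chi F=(1+\Lambda F/\gamma)(-1/\Lambda)'$. Also $\Lambda F\le\min\{5,\eta\Lambda\}\le\sqrt{5\eta\Lambda}$. Substituting $v=1/\Lambda$,
\[
2\int\chi F\le\int_{1/\Lambda(x_2)}^1\Bigl(1+\frac1\gamma\sqrt{\frac{5\eta}v}\Bigr)dv\le1-e^{-2\delta}\mu+\frac{2\sqrt{5\eta}}\gamma .
\]
The part of $[0,X]$ where $\chi\ne1$ contributes at most $4\eta(x_1+1)$ to $\Phi$. Therefore
\[
\Phi+\mu\le e^{4\delta}\bigl(1+2\sqrt{5\eta}/\gamma\bigr)+4\eta(x_1+1)\le1+6\delta
\]
for small $\eta$. The choice of $\eta$ did not involve $\sigma_1$ or $\sigma_2$. \QEDB

\section*{Appendix C}

This appendix proves Proposition~\ref{po-main}(b) for the rule of Subsections~\ref{sub-stream} and~\ref{sub-filter}. Implied constants may depend on $H$, $\delta$ and $\sigma_1/\sigma_2$. The symbol $o(1)$ refers to $\eta\to0$, which forces $r\to0$.

\medskip
\noindent{\bf Proof}:

\emph{Step 1: parameters.} Put $e_b=(b-1)\sigma_2^2/((2b-1)^2\sigma^2)$. For $\nu=1$ take $b=1$. For $\nu=2$ take $b$ large in terms of $\delta$ and $\sigma_1/\sigma_2$. Since $r\sqrt\kappa\le4$, in both cases we can ensure
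\[
e_b\le\frac\delta{10},\qquad\frac{r_b\sqrt\kappa}2\le\frac{r\sqrt\kappa}{2\nu}+\frac\delta{10}.
\]
With $X=\frac12\log\kappa$, let
\[
F_1(x)=\max\bigl\{\varphi(e^{2x})\mathbf 1_{[0,X]}(x),\ \sqrt\eta\,e^{-|x|/2},\ \sqrt\eta\,e^{-|x-X|/2}\bigr\}.
\]
The last two terms dominate at $0$ and at $X$, so $\log F_1$ is $(2H+1)$-Lipschitz on $\mathbb R$. Mollifying it gives $F$ with $e^{\delta/5}F_1\le F\le e^{\delta/4}F_1$ and $(\log F)',(\log F)''=O(1)$. Since $2\int F_1\le\Phi+O(\sqrt\eta)$, for small $\eta$
\begin{equation}
\label{eq-room}
2\int_{\mathbb R}F+\frac{r_b\sqrt\kappa}2\le1-\frac\delta2 .
\end{equation}
Define $\Lambda,\psi$ by (\ref{eq-psi}). Then $1\le\Lambda\le2/\delta$ and $(\log\Lambda)'=2\Lambda F$, whence
\[
G(x+\log\Lambda(x))=\log\Lambda(x),\qquad\psi,\psi',\psi''=O(\sqrt\eta),\qquad(\log\psi)'=O(1).
\]
So Lemma~\ref{le-h} applies with $\gamma=O(\sqrt\eta)$, and $h(1)=o(1)$.

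\emph{Step 2: the closed-loop filter.} For $|z|>\rho$ we have $\re u>0$. By symmetry consider $u=e^{s+\ii(\pi/2-t)}$ with $0<t\le\pi/2$. Lemma~\ref{le-h} gives
\begin{equation}
\label{eq-polar}
p=qe^{\ii(\pi/2-\beta)},\qquad q=(1+o(1))e^{s-G(s)}\asymp|u|,\qquad\beta=\psi(s)+(1+o(1))t .
\end{equation}
In particular $\re p>0$. Also $p(1)=1$ and $p_\infty\asymp1/r$. By (\ref{eq-room}),
\[
p_\infty\ge(1-o(1))\frac2{r_b}\Bigl(1-2\int F\Bigr)\ge(1-o(1))(1+\delta/2)\sqrt\kappa .
\]
Hence the series $k(z)=\sum k_lz^{-l}$ in (\ref{eq-filter}) is well defined and real, and $c_a=1-a/p_\infty^2\asymp1$ on $[1,\kappa]$. With $q_0=\sqrt{(a-1)/c_a}$, define
\begin{equation}
\label{eq-T}
T(z)=\sum_{l\ge1}T_lz^{-l}=\frac{ak(z)}{1+ak(z)}=\frac a{c_a}\cdot\frac{1-p^2/p_\infty^2}{p^2+q_0^2}.
\end{equation}
Since $\re p>0$, the function $T$ is analytic in $|z|>\rho$ and jointly continuous in $(a,z)$. Also $T(1)=1$. For the fixed rule, Cauchy's estimates give $\limsup_l\sup_a|T_l|^{1/l}\le\rho$.

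\emph{Step 3: rate, bias and input noise.} Each input has the form $\tilde g_j=-a(y_j-\theta^*-\xi_j)$, where $\xi_j$ does not depend on the parameters. Solving (\ref{eq-stream}) gives
\[
y_j-\theta^*=(\theta_0-\theta^*)\sum_{l>j}T_l+\sum_{l=1}^jT_l\,\xi_{j-l}.
\]
After the first block $\E[\bar d]=a\epsilon$, so $\E[\xi_j]=0$. There are $\nu_b$ stream steps per iteration and $\rho^{\nu_b}=e^{-r}$. The rule therefore has rate $r$ and is unbiased.

The variance of $\bar d/a$ tends to zero, and $\sum_l\sup_a|T_l|<\infty$. So the limiting variances do not change if $\bar d$ is replaced by $a\epsilon$. After this replacement the blocks of $(\xi_j)$ are independent, identically distributed and centered. In the sum of one block, each conventional noise has coefficient $\nu_b(1-\upsilon_*)$. The first $b-1$ elite noises have coefficient $\nu_b\upsilon_*+1/b$, and the last has $\nu_b\upsilon_*-(b-1)/b$. The block sum thus has variance
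\[
b\nu_b^2\sigma^2+(1-1/b)\sigma_2^2=(2b-1)\,\nu_b(1+e_b)\sigma^2 .
\]
Put $T_l=0$ for $l\le0$, $\|T\|^2=\sum T_l^2$ and $\|\Delta T\|^2=\sum(T_{l+1}-T_l)^2$. Making the weights $T_l$ constant on each block changes them by $O(\|\Delta T\|)$ in $\ell^2$. The last evaluation point of a block is a stream point plus $b-1$ differences of consecutive stream points. Consequently the limiting standard deviation at every evaluation point is at most
\begin{equation}
\label{eq-sd}
\sigma\Bigl(\sqrt{\nu_b(1+e_b)}\,\|T\|+O(\|\Delta T\|)\Bigr).
\end{equation}
For $b=1$ it equals $\sigma\|T\|$, and then no constant depends on $\sigma_1/\sigma_2$.

\emph{Step 4: the variance.} Suppose that (\ref{eq-sd}) exceeds the required bound along a sequence of instances and curvatures $a$ with $\eta\to0$. After passing to a subsequence, one of the three cases below holds.

We use $\|T\|^2=\frac1\pi\int_0^\pi|T(e^{\ii\omega})|^2d\omega$. For $z=e^{\ii\omega}$ with $0\le\omega\le\pi$, we have $\im u\ge0$ and $\re u\ge1$, so $t\ge e^{-s}$. Also $|u|\gtrsim1+\omega/r$, with equality of orders for $\omega\le\pi/2$. From (\ref{eq-polar}) and (\ref{eq-T}),
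\begin{gather}
|p^2+q_0^2|^2=(q^2-q_0^2)^2+4q^2q_0^2\sin^2\beta,\qquad
(1-o(1))\max\{\psi(s),e^{-s}\}\le\beta\le\tfrac\pi2+o(1),\label{eq-den}\\
|T|=O\bigl(a/q^2+a/p_\infty^2\bigr)=O\bigl(a(1+\omega/r)^{-2}\bigr)\qquad\text{if }q\ge2q_0 .\label{eq-tail}
\end{gather}
Since $d\log u/d\omega=2\ii\rho/(z-\rho^2/z)$ and $uh'(u)=o(1)$,
\begin{equation}
\label{eq-jac}
\frac{d\log q}{d\omega}=\frac{1+o(1)}{\sin\omega}\qquad\text{wherever }r=o(\sin\omega).
\end{equation}

\emph{Case 1: $a$ converges to a finite limit.} Put $\omega=r_b\tau$. For fixed $\tau$, both $u$ and $p$ tend to $1+\ii\tau$. The bound $|p^2+q_0^2|\ge(q\sin\beta)^2\gtrsim1$ and (\ref{eq-tail}) give $|T|=O((1+\tau)^{-2})$. By dominated convergence,
\[
\nu_b\|T\|^2=(1+o(1))\frac r\pi\int_0^\infty\frac{a^2\,d\tau}{(a-\tau^2)^2+4\tau^2}=(1+o(1))\frac{ra}4 .
\]
This is $o(B(a))$, because $B(a)\ge r/(4\pi\eta)$.

\emph{Case 2: $a\to\infty$ and $r\sqrt a\to0$.} Now $c_a\to1$ and $q_0\sim\sqrt a$. Put $x=\frac12\log a$, write $\Lambda=\Lambda(x)$, and let
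\[
\beta_0=\max\bigl\{\pi\Lambda F(x),\,1/(\Lambda\sqrt a)\bigr\}=o(1).
\]
For a large constant $C$, we have $q\notin[q_0/2,2q_0]$ outside the window $r\sqrt a/C\le\omega\le Cr\sqrt a$. Below the window $|T|=O(1)$, and above it (\ref{eq-tail}) holds. These parts contribute $O(r\sqrt a)$ to $\|T\|^2$.

In the window, $p/p_\infty\to0$, $|u|\sim\omega/r_b$ and $s=x+O(1)$. As $G'=o(1)$, we get $|u|/q\sim\Lambda$, and (\ref{eq-jac}) gives $d\omega\sim r_b\Lambda\,dq$. Substitute $q=q_0(1+\beta_0\tau)$. For fixed $\tau$ we have $s=x+\log\Lambda+o(1)$. The function $\max\{\psi(s),e^{-s}\}$ has a Lipschitz logarithm. So (\ref{eq-den}) gives $\sin\beta\gtrsim\beta_0$ throughout the window, and $\sin\beta\ge(1-o(1))\beta_0$ for fixed $\tau$. Hence $\beta_0^2|T|^2=O(1/(1+\tau^2))$, with pointwise upper limit at most $1/(4(1+\tau^2))$. The reverse Fatou lemma gives
\begin{equation}
\label{eq-res}
\nu_b\|T\|^2\le(1+o(1))\frac{r\Lambda\sqrt a}{4\beta_0}=(1+o(1))\min\Bigl\{\frac{r\sqrt a}{4\pi F(x)},\ \frac{r\Lambda^2a}4\Bigr\}.
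\end{equation}
The term $O(r\sqrt a)$ has been absorbed because $\beta_0\to0$.

The first entry of the minimum is at most $e^{-\delta/5}B(a)$. If $x\le\eta^{-1/2}$, then $\int_{-\infty}^xF=O(\sqrt\eta)$ and $\Lambda\to1$. If $x>\eta^{-1/2}$, then $F(x)\sqrt a\ge\sqrt\eta\,e^{x/2}\to\infty$. Either way (\ref{eq-res}) is at most $(1+o(1))ra/4$.

In Cases 1 and 2 we have now shown
\[
\nu_b\|T\|^2\le(1+o(1))\min\{e^{-\delta/5}B(a),\,ra/4\},
\]
and this minimum is at least $r\sqrt a/4$. Split the integral for $\|\Delta T\|^2\le\frac1\pi\int_0^\pi\omega^2|T|^2d\omega$ at $\omega=(r\sqrt a)^{1/2}$, and use (\ref{eq-tail}) on the upper part. This gives $\|\Delta T\|^2=o(\|T\|^2+r\sqrt a)$. Since $1+e_b\le1+\delta/10<e^{\delta/5}$, the square of (\ref{eq-sd}) is eventually below $\sigma^2\min\{B(a),(1+\delta)ra/4\}$, a contradiction.

\emph{Case 3: $r\sqrt a\asymp1$.} Here $q_0\asymp p_\infty\asymp\sqrt\kappa\asymp1/r$, and $|T|=O(1)$ unless $q\in[q_0/2,2q_0]$. On that set $|u|\asymp1/r$. So $\omega$ lies in a fixed compact subinterval of $(0,\pi)$, on which (\ref{eq-jac}) applies. Also $s=X+O(1)$ on that set, so the third term of $F_1$ gives $\sin\beta\gtrsim\sqrt\eta$. By (\ref{eq-den}),
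\[
\|T\|^2=O\Bigl(1+\int_{\mathbb R}\frac{d\tau}{\tau^2+\eta}\Bigr)=O(\eta^{-1/2}).
\]
As $\|\Delta T\|\le2\|T\|$, the square of (\ref{eq-sd}) is $O(\sigma^2\eta^{-1/2})$. But $B(a)\gtrsim1/\eta$ and $ra\asymp1/r\ge1/\eta$. This is again a contradiction. \QEDB

\section*{Appendix D}

This appendix derives Propositions~\ref{po-const} and~\ref{po-all}.

\medskip
\noindent{\bf Proof of Proposition~\ref{po-const}}: Put $\mu=r\sqrt\kappa/(2\nu)$. Fix $s>0$ and let $M=s\log\kappa/(4\pi(1-\mu))$. The budget $Mr\sqrt a$ is $1$-regular. As $\kappa\to\infty$ we have $r\to0$, $\varphi=1/(4\pi M)\to0$, and
\[
\Phi+\mu=1+(1-\mu)(1/s-1).
\]
Here $1-\mu$ is bounded away from zero. For $s>1$ and large $\kappa$, Proposition~\ref{po-main}(b) gives an unbiased rule that meets the budget. For $s<1$ and large $\kappa$, part (a) excludes this budget and hence every smaller one. \QEDB

\medskip
\noindent{\bf Proof of Proposition~\ref{po-all}}: Fix $\delta=1/2$, and take $\eta=\eta(H)\le1$ valid for Proposition~\ref{po-main}(a), and for (b) with $\nu=1$. The function $\log\varphi$ is $(H+\frac12)$-Lipschitz in $\log a$, and $\log\kappa\ge1$. Hence $\max\varphi\le e^{H+1/2}\Phi$. With $c=\eta e^{-H-1/2}/4$, the first assertion follows from part (b).

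Conversely, suppose a linear rule has rate $r$ and meets $B$. Inequality (\ref{eq-arc1}) was derived without any bound on $\varphi$. Taking $p=1$ and $\gamma\to0$ in it gives $\varphi\le6$ on $[1,\kappa/5]$. By regularity, $\varphi\le C_1=6\cdot5^{H+1/2}$ on $[1,\kappa]$. Thus $\varphi\le(C_1/\eta)\min\{\varphi,\eta\}$, and part (a) gives $\Phi\le3C_1/(2\eta)$. \QEDB

\end{document}
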